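# Optimal Regret Exponents for Online Contract Design With Unknown Technology

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *hidden-action principal-agent problem*, a principal pays for outcomes in order to influence an action they cannot see. Bollini, Castiglioni & Marchesi (2026) studied the online version in which the agent's $n$ actions form an unknown subset of $K$ known candidates. With $d$ outcomes and candidates in general position, they obtained regret $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$ over $T$ rounds. They asked whether polynomial dependence on $K$ is compatible with a $\sqrt T$ rate. We show that it is not, and that the best possible exponent is $4/7$. We give an efficient algorithm with regret $\widetilde{\mathcal O}(K^{3/7}n^{6/7}T^{4/7})$, independent of $d$, and a lower bound of $\widetilde\Omega(K^{3/7}T^{4/7})$ that holds with $n,d=\mathcal O(\log T)$. Without general position, the best possible exponent is $3/4$, and it is also attained efficiently.

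## 1. Introduction

A principal who delegates a task usually sees its result but not the effort behind it. Their only tool is a *contract*, which attaches a payment to each outcome. If the agent's actions are known, an optimal contract can be found by linear programming. If they are not, it must be learned from outcomes, and the worst-case regret becomes almost linear in $T$ as the number of outcomes grows (Zhu et al., 2023; Ai et al., 2026).

Bollini et al. (2026) proposed a model between these extremes. The principal has a list of $K$ candidate actions, with their costs and outcome distributions, but does not know which of them the agent can take. Their main theorem gives regret $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$. They also note that a bandit algorithm with one arm per subset of the list has regret $\mathcal O(2^K\sqrt T)$, and they leave lower bounds open. This leads to our question:

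*"How slowly can the regret grow with $T$ if it must be polynomial in the size of the instance?"*

### 1.1. Original Contributions

The answer depends on an assumption made by Bollini et al. (2026, footnote 4): different pairs of candidates have different indifference hyperplanes. We call this *general position*, and we determine the exponent of $T$ both with and without it.

| Setting | Bollini et al. (2026) | Our upper bound | Our lower bound |
|---|---|---|---|
| General position | $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$ | $\widetilde{\mathcal O}(K^{3/7}n^{6/7}T^{4/7})$, Theorem 6.1 | $\widetilde\Omega(K^{3/7}T^{4/7})$, Theorem 7.1 |
| Arbitrary candidates | not covered | $\widetilde{\mathcal O}(K^{1/2}T^{3/4})$, Theorem 8.1 | $\widetilde\Omega(T^{3/4})$, Theorem 8.2 |

Both algorithms are efficient, and neither needs to know $n$. Since $n\le K$, the first bound is at most $\widetilde{\mathcal O}(K^{9/7}T^{4/7})$, which improves the earlier one in each of $K$, $d$ and $T$. For $n$ of order $\log T$, it is tight in both $K$ and $T$ up to logarithms, over the range of $K$ in Theorem 7.1.

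Both lower bounds hold already with $K,d=\mathcal O(\log T)$. Hence any smaller exponent of $T$ requires a factor exponential in $K$. This settles the open question of Bollini et al. (2026).

### 1.2. Related Works

Without a list of candidates, Zhu et al. (2023) proved regret $\widetilde{\mathcal O}(\sqrt d\,T^{1-1/(2d+1)})$, and Ai et al. (2026) showed that the minimax exponent for fixed $d\ge2$ is $d/(d+1)$. Bacchiocchi et al. (2024) obtained exponent $4/5$ with a factor exponential in $n$. Chen et al. (2024) obtained polynomial sample complexity under stochastic dominance and diminishing returns. Against the weaker benchmark of linear contracts, Bacchiocchi et al. (2025) achieved regret $\widetilde{\mathcal O}(\sqrt{nT})$.

We use several ideas from earlier work:

- Identifying an action from the hyperplane at which the agent's response changes is the idea behind `FindPair` in Bollini et al. (2026).
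- Moving a contract toward the reward vector to strengthen incentives is due to Dütting et al. (2021).
- Chen et al. (2024) use a loop in which a contract is either good or reveals something new. Bacchiocchi et al. (2025) match the size of the jumps they search for to the current suboptimality.
- Shrinking outer approximations of best-response regions, as in Section 8, appears in Peng et al. (2019) and Bacchiocchi et al. (2024).

Optimism, likelihood bounds in Hellinger distance, balls of random radius and change-of-measure arguments are standard tools.

## 2. Preliminaries

### 2.1. Hidden-Action Principal-Agent Problems

There are $d$ outcomes with rewards $r\in[0,1]^d$. An action $a$ has a cost $c_a\in[0,1]$ and an outcome distribution $F_a$. Under a contract $p\in\mathcal P:=[0,1]^d$, the principal's and the agent's utilities are
$$u^P(p,a):=\langle r-p,F_a\rangle,\qquad u^A(p,a):=\langle p,F_a\rangle-c_a .$$
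The agent's *technology* is a set $A^\star$ of $n$ *existing* actions, at least one of which has cost zero. The agent plays a fixed best response $a(p)\in\arg\max_{a\in A^\star}u^A(p,a)$, with ties broken in favor of the principal. We write $u^P(p):=u^P(p,a(p))$ and $\mathrm{OPT}:=\max_{p\in\mathcal P}u^P(p)$. We often use the identity
$$u^A\big(p+\lambda(r-p),a\big)=u^A(p,a)+\lambda\,u^P(p,a).\tag{1}$$

### 2.2. Learning With Candidate Actions

The principal knows $r$, $T$, and a set $A\supseteq A^\star$ of $K\ge2$ candidates with their costs and distributions. Identical candidates are merged. In round $t$, the principal commits to $p^t\in\mathcal P$ and sees only an outcome drawn from $F_{a(p^t)}$. Define
$$\mathcal R_T:=\sum_{t=1}^T\big(\mathrm{OPT}-u^P(p^t)\big),\qquad R_T:=\mathbb E[\mathcal R_T].$$
Every summand lies in $[0,2]$. A bound on $\mathcal R_T$ that holds with probability $1-1/T$ therefore bounds $R_T$ up to an additive $2$.

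An algorithm is *efficient* if each round requires polynomially many operations on real numbers (including roots, logarithms and uniform draws) and polynomially many linear programs of polynomial size. All procedures stop when round $T$ ends. Given a failure probability $\delta\in(0,1)$, we let
$$\Lambda:=2\ln(2KT/\delta).$$

### 2.3. Separating Hyperplanes and Distances Between Actions

Candidates with $F_a\ne F_b$ have the *separating hyperplane* $H_{a,b}:=\{p\in\mathbb R^d:u^A(p,a)=u^A(p,b)\}$. The set $A$ is in *general position* if different unordered pairs have different separating hyperplanes. We assume this until Section 8.

A contract is *tie-free* if it lies on no separating hyperplane, so that the agent ranks all candidates strictly. A segment is *regular* if its endpoints are tie-free and none of its points lies on two separating hyperplanes.

We compare actions by the Hellinger distance $D(a,b):=\|\sqrt{F_a}-\sqrt{F_b}\|_2\le\sqrt2$. It satisfies
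$$|\langle y,F_a-F_b\rangle|\le2D(a,b)\quad\text{for }y\in[-1,1]^d,\tag{2}$$
$$\Big|\sqrt{\langle y,F_a\rangle}-\sqrt{\langle y,F_b\rangle}\Big|\le D(a,b)\quad\text{for }y\in[0,1]^d.\tag{3}$$
Inequality (2) follows from Cauchy–Schwarz. Inequality (3) follows from the triangle inequality for the seminorm $v\mapsto(\sum_\omega y_\omega v_\omega^2)^{1/2}$.

## 3. Toward the Optimal Exponent

### 3.1. The Cost of Exploring First

Bollini et al. (2026) approximate all best-response regions to accuracy $\epsilon$ and then commit. Ignoring $K$ and $d$, exploration costs $\epsilon^{-2}$ and commitment costs $T\sqrt\epsilon$, which gives $T^{4/5}$. To do better, we explore only after a promising contract has performed badly, and only where exploration is cheap.

### 3.2. Our Approach

We optimistically choose an action $a$ and a contract $p$ meant to induce it. Suppose that the observed utility falls short by about $s$. Then either $a$ does not exist, or the agent prefers an action that we have not accounted for. We resolve this with two searches.

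- The *first* search moves from $p$ toward the zero contract at resolution $h$, for regret about $s/h^2$. By optimism, the expected payment can fall by only $\mathcal O(s)$ before the response changes. By (3), the search then either teaches us something new or shows that $a$ trails the best response at $p$ by only $\mathcal O(h\sqrt s)$.
- The *second* search moves from $p$ toward $r$. By (1), a step of length about $h/\sqrt s$ erases that deficit. Searching this far at resolution $s$ costs regret about $hs^{-5/2}$. It either finds a new existing action or proves that $a$ does not exist.

For $h\approx s^{7/6}$, both searches cost about $s^{-4/3}$. Ignoring the shortfall instead costs $sT$. The two quantities balance at $T^{4/7}$.

## 4. Learning Existing Actions

### 4.1. Querying Contracts

For $h\in(0,1]$, the procedure `Query`$(p,h)$ commits to $p$ for $\lceil\Lambda/h^2\rceil\le2\Lambda/h^2$ rounds. It returns a candidate $\widehat b\in A$ that maximizes the likelihood of the outcomes seen in those rounds. The query is *accurate* if $D(\widehat b,a(p))\le h$.

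**Lemma 4.1.** *With probability at least $1-\delta/2$, all completed queries are accurate.*

### 4.2. Searching a Segment

Algorithm 1 looks for a point of a segment at which the response leaves a ball around $\widehat b$. The radius $\varrho$ of the ball is random, so that existing actions are unlikely to be near its boundary. The parameter $\nu\ge1$ is a guess of $n$.

To *test* a contract $x$, go through the accuracies $s=1,\frac12,\frac14,\dots$ that are at least $h_0:=h/(16\nu)$. For each, compute $\widehat f:=D(\widehat b,\texttt{Query}(x,s))$. Stop and declare $x$ *inside* if $\widehat f<\varrho-s$, or *outside* if $\widehat f>\varrho+s$. If neither ever happens, the test is *undecided*.

---
**Algorithm 1** `Search`$(p,q,\widehat b,h,\nu)$

1. If no separating hyperplane meets $[p,q]$, return NEAR. Otherwise, choose points $p=p_0,p_1,\dots,p_N=q$ in order, one in each piece into which the hyperplanes cut $[p,q]$.
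2. Make up to $\lceil\Lambda\rceil$ attempts of the following form, abandoning an attempt if a test is undecided.
   - Draw $\varrho$ uniformly from $(h,2h)$ and test $q$. If it is inside, return NEAR.
   - Treating $p_0$ as inside, bisect to find $i$ with $p_i$ inside and $p_{i+1}$ outside.
   - Let $H_{e,e'}$ be the hyperplane between $p_i$ and $p_{i+1}$. Return whichever of $e,e'$ the agent prefers at $p_i$.
3. Return FAIL.
---

**Lemma 4.2.** *Let $[p,q]\subseteq\mathcal P$ be regular, and let $D(\widehat b,a(p))\le h\le1$. Let $\Gamma\ge h$ satisfy $\mathrm{OPT}-u^P(x,a(p))\le\Gamma$ for all $x\in[p,q]$. If all queries of Algorithm 1 are accurate, then:*

1. *if it returns* NEAR, *then $D(\widehat b,a(q))\le2h$;*
2. *if it returns an action $e$, then $D(\widehat b,e)\le2h$ and $e=a(x)$ for some $x\in[p,q]$;*
3. *it incurs regret $\mathcal O(\Lambda^3\nu^2\Gamma/h^2)$.*

*If $\nu\ge n$, the probability that all its queries are accurate and it returns* FAIL *is at most $\delta/(2T)$.*

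## 5. Testing Optimistic Guesses

Fix a tie-free contract $o\in\mathcal P$ with $\|o\|_\infty$ smaller than $1/(10T)$ and than every positive cost in $A$. A uniform draw from a small cube works almost surely. Actions of positive cost give the agent negative utility at $o$, so $a(o)$ has cost zero.

We maintain a set $E$ of confirmed actions, a set $S$ of surviving candidates, and a set $Z$ of zero-cost candidates. They are *consistent* if
$$E\subseteq A^\star\subseteq S\qquad\text{and}\qquad a(o)\in Z.$$

### 5.1. Choosing a Guess

Let $\gamma\in[T^{-3/7},1]$. The procedure `Guess`$(\gamma)$ finds a maximizer $(a,z,\bar p)$ of
$$V:=\max\big\{u^P(\bar p,a):a\in S,\ z\in Z,\ \bar p\in\mathcal P,\ u^A(\bar p,a)\ge u^A(\bar p,e)\ \ \forall e\in E\cup\{z\}\big\}.\tag{4}$$
This takes at most $K^2$ linear programs. It then sets $p':=\bar p+\frac\gamma2(r-\bar p)$, draws $p$ uniformly from $\{p\in\mathcal P:\|p-p'\|_\infty\le\gamma^2/8\}$, and returns $(a,z,p,V)$.

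**Lemma 5.1.** *If $E,S,Z$ are consistent, then almost surely:*

1. *$V\ge\mathrm{OPT}$ and $u^P(p,a)\ge V-\gamma$;*
2. *every $e\in E\cup\{z\}$ with $u^P(p,e)\le V-2\gamma$ satisfies $u^A(p,a)>u^A(p,e)$;*
3. *$[p,o]$ is regular, and so is $[p,p+L(r-p)]$ for all but finitely many $L\in(0,1)$.*

### 5.2. Refuting a Guess

Algorithm 2 runs when the utility of $p$ is below $V$ by an amount of order $s$.

---
**Algorithm 2** `Refute`$(a,z,p,s)$

1. Set $h:=s^{7/6}/100$ and $\widehat b:=\texttt{Query}(p,h)$.
2. Run `Search`$(p,o,\widehat b,h,\nu)$.
   - If it returns FAIL, double $\nu$ and stop.
   - If it returns an action outside $E$, add it to $E$ and stop.
   - If it returns NEAR and $D(\widehat b,z)>2h$, remove $z$ from $Z$ and stop.
3. Choose $L\in[s^{2/3},2s^{2/3}]$ so that $[p,q]$ is regular, where $q:=p+L(r-p)$. Run `Search`$(p,q,\widehat b,s,\nu)$.
   - If it returns FAIL, double $\nu$ and stop.
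   - If it returns an action outside $E$, add it to $E$ and stop.
4. Remove $a$ from $S$.
---

The following lemma is the core of the upper bound.

**Lemma 5.2.** *Let $E,S,Z$ be consistent, and let $(a,z,p,V)$ be returned by* `Guess`$(\gamma)$. *Suppose that $\gamma\le s\le1/8$ and*
$$8s\le V-u^P(p)\le24s.$$
*If all its queries are accurate, Algorithm 2 preserves consistency and incurs regret $\mathcal O(\Lambda^3\nu^2s^{-4/3})$.*

## 6. Putting Everything Together

The full algorithm works in epochs. In each, it makes a guess and queries the resulting contract with increasing accuracy. If it detects a shortfall, it calls `Refute` and starts a new epoch. If it reaches accuracy $\gamma$ without detecting one, it keeps the contract for all remaining rounds. Each call to `Refute` enlarges $E$, shrinks $S$ or $Z$, or doubles $\nu$, so there are only $\mathcal O(K)$ epochs. Appendix A gives the pseudocode.

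**Theorem 6.1.** *For candidates in general position, there is an efficient algorithm that, given $T$ and $\delta\in(0,1)$, guarantees with probability at least $1-\delta$*
$$\mathcal R_T\le\mathcal O\Big(K^{3/7}\,n^{6/7}\,T^{4/7}\log^{9/7}\frac{KT}{\delta}\Big).$$

## 7. A Matching Lower Bound

The trade-off in Section 3.2 cannot be avoided. In our hard instances, one action improves the principal's utility by about $\Delta$. It can be induced cheaply only if the payments on some rare outcomes match a hidden sign pattern, and there are too many patterns to try.

The principal has two other options. Detecting the pattern from the rare outcomes takes about $\Delta^{-7/3}$ rounds, each with regret about $\Delta$. Overpaying by about $\Delta^{2/3}$ induces the good action without the pattern, but its effect takes about $\Delta^{-2}$ rounds to detect. Both options cost regret about $\Delta^{-4/3}$. Hiding the good action in one of roughly $K/\log T$ groups gives the dependence on $K$.

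**Theorem 7.1.** *Let $T$ exceed an absolute constant, and let $4\lceil\log_2T\rceil+3\le K\le T^{1/15}$. There is an instance with at most $K$ candidates in general position and $d=\mathcal O(\log T)$ on which every algorithm has, for some technology with $n=\mathcal O(\log T)$,*
$$R_T\ge\Omega\big(K^{3/7}\,T^{4/7}\log^{-10/7}T\big).$$

Take $T=2^m$ and $K=4m+3$, for which the construction has $d=2m+4$. This gives the following consequence.

**Corollary 7.2.** *If an algorithm guarantees $R_T\le f(K,d)\,T^\alpha$ on all instances in general position, with $\alpha<4/7$, then $f(4m+3,2m+4)\ge2^{\Omega(m)}$. In particular, regret $\mathrm{poly}(K,d)\sqrt T$ is impossible.*

## 8. Dropping General Position

When separating hyperplanes may coincide, locating a boundary no longer identifies an action. We can still be optimistic. For each candidate $a$, we keep a polytope that contains its best-response region *if $a$ exists*. Whenever a contract meant for $a$ performs badly, we cut this polytope with an approximate incentive constraint. Appendix E gives the algorithm.

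**Theorem 8.1.** *For arbitrary candidates, there is an efficient algorithm that, given $T$ and $\delta\in(0,1)$, guarantees with probability at least $1-\delta$*
$$\mathcal R_T\le\mathcal O\big(T^{3/4}\sqrt{K\log(KT/\delta)}\big).$$

**Theorem 8.2.** *For all $T$ above an absolute constant, there is an instance with $K,d=\mathcal O(\log T)$ on which every algorithm has $R_T\ge\Omega(T^{3/4}\log^{-1/4}T)$ for some technology.*

## 9. Conclusions

Among regret bounds polynomial in the instance size, the optimal exponent of $T$ is $4/7$ in the model of Bollini et al. (2026). It is $3/4$ when their general-position assumption is removed. In both cases, no dependence on the number of outcomes is needed. The optimal power of $n$ in Theorem 6.1 and the optimal power of $K$ in Theorem 8.1 remain open.

## References

Ai, R., Simchi-Levi, D., and Zhong, H. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

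Bacchiocchi, F., Castiglioni, M., Marchesi, A., and Gatti, N. Learning optimal contracts: How to exploit small action spaces. *ICLR*, 2024.

Bacchiocchi, F., Castiglioni, M., Marchesi, A., and Gatti, N. Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond. arXiv:2503.01701, 2025.

Bollini, M., Castiglioni, M., and Marchesi, A. Online contract design with unknown technology. *ICML*, 2026.

Chen, Y., Chen, Z., Deng, X., and Huang, Z. Are bounded contracts learnable and approximately optimal? arXiv:2402.14486, 2024.

Dütting, P., Roughgarden, T., and Talgam-Cohen, I. The complexity of contracts. *SIAM Journal on Computing*, 2021.

Peng, B., Shen, W., Tang, P., and Zuo, S. Learning optimal strategies to commit to. *AAAI*, 2019.

Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., and Jordan, M. I. The sample complexity of online contract design. *EC*, 2023.

## A. Full Algorithm and Proof of Theorem 6.1

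---
**Algorithm 3** `GuessAndRefute`

Initialize $E:=\varnothing$, $S:=A$, $Z:=\{a\in A:c_a=0\}$ and $\nu:=1$. In each epoch:

1. Set $\gamma:=\min\{1,(K\nu^2\Lambda^3/T)^{3/7}\}$ and $(a,z,p,V):=\texttt{Guess}(\gamma)$.
2. For $s=1,\frac12,\frac14,\dots$, as long as $s\ge\gamma$: if $V-u^P(p,\texttt{Query}(p,s))\ge10s$, run `Refute`$(a,z,p,s)$ and start a new epoch.
3. If the loop ends without calling `Refute`, commit to $p$ for all remaining rounds.
---

If (4) is ever infeasible, the algorithm plays arbitrarily from then on. This does not happen on the event considered below.

*Proof of Theorem 6.1.* At most $T$ calls to `Search` consume a round. By Lemmas 4.1 and 4.2, with probability at least $1-\delta$ all completed queries are accurate and no search with $\nu\ge n$ fails. We work on this event. Then $\nu<2n$ throughout, so
$$\gamma\le\bar\gamma:=(4Kn^2\Lambda^3/T)^{3/7}.$$
It suffices to prove $\mathcal R_T=\mathcal O(\bar\gamma T)$. This is trivial if $\bar\gamma\ge1$, so assume $\bar\gamma<1$.

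Consider an epoch that starts with consistent sets, as the first one does. Put $\Delta:=V-u^P(p)$. By Lemma 5.1, each round at $p$ has regret at most $\Delta$. By (2), the query of accuracy $s$ estimates $\Delta$ within $2s$.

Whenever this query starts, we have $\Delta\le24s$. This is trivial for $s=1$. Otherwise, the previous estimate was below $20s$ and had error at most $4s$. The queries at $p$ in Line 2 therefore cost at most $\sum_s48\Lambda/s=\mathcal O(\Lambda/\gamma)$.

If `Refute` is called, then $\Delta\ge8s$. Also $s\le1/8$, because the estimate is at most $2$ and $s$ is a power of two. By Lemma 5.2, the sets remain consistent. Outside Line 3, the epoch thus costs
$$\mathcal O(\Lambda^3\nu^2\gamma^{-4/3})=\mathcal O(\gamma T/K),$$
where we used $\gamma^{7/3}=K\nu^2\Lambda^3/T$.

There are at most $n+2K+\log_2(2n)+1=\mathcal O(K)$ epochs, so these costs sum to $\mathcal O(\bar\gamma T)$. If Line 3 is reached, the last accuracy satisfies $s<2\gamma$, and $\Delta<12s<24\gamma$. The remaining rounds then cost at most $24\bar\gamma T$.

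For efficiency, note that between two rounds the algorithm solves at most $K^2$ linear programs, sorts $\mathcal O(K^2)$ points on segments, and computes polynomially many likelihoods and distances. ∎

## B. Proofs Omitted from Section 4

*Proof of Lemma 4.1.* Condition on the history before a query of length $N\ge\Lambda/h^2$, and let $b:=a(p)$. Fix a candidate $e$ with $D(b,e)>h$. By Markov's inequality applied to the square root of the likelihood ratio, the likelihood of $e$ is at least that of $b$ with probability at most
$$\Big(\sum_\omega\sqrt{F_{b,\omega}F_{e,\omega}}\Big)^N=\Big(1-\tfrac12D(b,e)^2\Big)^N\le\exp(-\Lambda/2)=\frac{\delta}{2KT}.$$
Take a union bound over $K$ candidates and at most $T$ queries. ∎

*Proof of Lemma 4.2.* Let $f(x):=D(\widehat b,a(x))$. Accuracy gives $|\widehat f-f(x)|\le s$. Hence a point declared inside has $f(x)<\varrho$, and a point declared outside has $f(x)>\varrho$. Moreover, a test decides no later than the first accuracy $s$ with $2s<|f(x)-\varrho|$.

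*Part 1.* Either $q$ was declared inside, or no hyperplane meets the segment and $a(q)=a(p)$. In both cases $f(q)\le2h$.

*Part 2.* Since $f(p_0)\le h<\varrho$, bisection ends with $f(p_i)<\varrho<f(p_{i+1})$. The responses at these two tie-free points differ, and each is strictly preferred to the other at its own point. Their separating hyperplane therefore passes between $p_i$ and $p_{i+1}$. By regularity, only one hyperplane does so. By general position, that hyperplane determines the pair. Thus the returned action is $a(p_i)$, whose distance from $\widehat b$ is below $\varrho<2h$.

*Part 3.* By (2), a round at $x$ has regret at most
$$\Gamma+2D(a(p),a(x))\le\Gamma+2h+2f(x).$$
If $f(x)\le4h$, this is at most $11\Gamma$, and the test lasts $\mathcal O(\Lambda/h_0^2)$ rounds.

If $f(x)>4h$, then $f(x)-\varrho>f(x)/2$. The test decides no later than the accuracy in $(f(x)/8,f(x)/4]$, which lies between $h_0$ and $1$. Its regret is then
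$$\mathcal O\big(\Lambda(\Gamma+f(x))/f(x)^2\big)=\mathcal O(\Lambda\Gamma/h^2),$$
using $\Gamma\ge h$.

So every test costs $\mathcal O(\Lambda\nu^2\Gamma/h^2)$. Since $N\le K^2$, there are $\mathcal O(\Lambda\log K)=\mathcal O(\Lambda^2)$ tests.

*Failure probability.* With accurate queries, an attempt is abandoned only if $\varrho$ is within $4h_0$ of one of the $n$ numbers $D(\widehat b,e)$, $e\in A^\star$. For $\nu\ge n$, this has probability at most $8nh_0/h\le1/2$. The radii are independent, so it happens for all of them with probability at most $2^{-\Lambda}\le\delta/(2T)$. ∎

## C. Proofs Omitted from Section 5

*Proof of Lemma 5.1.* If $p^\star$ is an optimal contract, consistency makes $(a(p^\star),a(o),p^\star)$ feasible in (4). Thus $V\ge\mathrm{OPT}$. Also $\|p-\bar p\|_\infty\le\gamma$, which completes part 1.

For $e$ as in part 2, we have $u^P(\bar p,e)\le V-\gamma$. By (1) and the constraints in (4),
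$$u^A(p',a)-u^A(p',e)\ge\gamma^2/2.$$
Moving from $p'$ to $p$ changes this difference by at most $\gamma^2/4$, which proves part 2.

For part 3, the contract $p$ is uniform on a full-dimensional box, so it is almost surely tie-free. Let $I$ be the intersection of two distinct separating hyperplanes, and let $x\in\{o,r\}$. If $(1-\lambda)p+\lambda x\in I$ for some $\lambda\in[0,1)$, then $p$ lies in the affine hull of $I\cup\{x\}$. That hull has dimension at most $d-1$, so this has probability zero. Finally, $o$ is tie-free, and each hyperplane contains $p+L(r-p)$ for at most one $L$. ∎

*Proof of Lemma 5.2.* Let $b:=a(p)$. Since $T^{-3/7}\le s\le1/8$, we have
$$D(\widehat b,b)\le h\le s/100,\qquad\|o\|_\infty\le s^{5/3}/10,\qquad L\le1/2.$$

*Step 1: regret.* The initial query costs $\mathcal O(\Lambda s/h^2)=\mathcal O(\Lambda s^{-4/3})$.

On $[p,o]$ we have $u^P(x,b)\ge u^P(p,b)-\|o\|_\infty$. So Lemma 4.2 applies to the first search with resolution $h$ and $\Gamma=25s$.

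On $[p,q]$ we have $u^P(x,b)\ge u^P(p,b)-L$. So Lemma 4.2 applies to the second search with resolution $s$ and $\Gamma=26s^{2/3}$.

Each search therefore costs $\mathcal O(\Lambda^3\nu^2s^{-4/3})$.

*Step 2: updates of $E$ and $Z$.* By Lemma 4.2, every action added to $E$ exists. If $z$ is removed, then $D(\widehat b,a(o))\le2h<D(\widehat b,z)$, so $z\ne a(o)$. It remains to show that $a\notin A^\star$ whenever Line 4 is reached.

*Step 3: if Line 3 is reached, then*
$$u^A(p,a)>u^A(p,b)-s^{5/3}.\tag{5}$$
We define a point $x=(1-\mu)p+\mu o$ and an action $e\in E\cup\{z\}$ according to the result of the first search.

- (a) If it returned an action $e\in E$, take $x\in[p,o]$ with $a(x)=e$.
- (b) If it returned NEAR, take $\mu=1$ and $e=z$.

In both cases, $e$ and $a(x)$ are within $2h$ of $\widehat b$, and hence within $3h$ of $b$.

Put $y:=\mu p\in[0,1]^d$, so that $p-x=y-\mu o$. By optimism and (2),
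$$V\ge u^P(x)=u^P(p,a(x))+\langle y-\mu o,F_{a(x)}\rangle\ge V-24s-6h+\langle y,F_{a(x)}\rangle-\|o\|_\infty .$$
Thus $\langle y,F_{a(x)}\rangle\le25s$, and (3) gives $\sqrt{\langle y,F_b\rangle}\le5\sqrt s+3h\le6\sqrt s$. Using $\alpha^2-\beta^2\le2\alpha(\alpha-\beta)$ and (3) again,
$$\langle y,F_b-F_e\rangle\le2\cdot6\sqrt s\cdot3h=0.36\,s^{5/3}.$$

In case (a), $u^A(x,b)\le u^A(x,e)$, so
$$u^A(p,b)-u^A(p,e)\le\langle y-\mu o,F_b-F_e\rangle\le0.36\,s^{5/3}+\|o\|_\infty\le s^{5/3}.$$
In case (b), $y=p$ and $c_e=0$, so
$$u^A(p,b)-u^A(p,e)=\langle y,F_b-F_e\rangle-c_b\le s^{5/3}.$$
Finally, $u^P(p,e)\le V-8s+6h\le V-2\gamma$. Lemma 5.1 gives $u^A(p,a)>u^A(p,e)$, and (5) follows.

*Step 4: if Line 4 is reached, then $a\notin A^\star$.* The second search provides a point $x'=p+\lambda(r-p)$ whose response $e':=a(x')$ satisfies $D(\widehat b,e')\le2s$. Moreover, either $e'\in E$, or the search returned NEAR and $\lambda=L$.

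Since $D(b,e')\le3s$, inequality (2) gives $u^P(p,e')\le V-2s$. Lemma 5.1 gives $u^P(p,a)\ge V-s$. By (1),
$$u^A(x',a)-u^A(x',e')\ge u^A(p,a)-u^A(p,e')+\lambda s.$$
If $e'\in E$, the right-hand side is positive by part 2 of Lemma 5.1. If $\lambda=L$, it is positive by (5), because $u^A(p,e')\le u^A(p,b)$ and $Ls\ge s^{5/3}$. So at $x'$ the agent strictly prefers $a$ to their best response. Hence $a\notin A^\star$. ∎

## D. Proofs Omitted from Section 7

Both lower bounds use a standard change of measure. Fix an algorithm. Let $\mathbb P$ be the law of its interaction with the agent, and let $\mathbb P_0$ be the law when outcomes are instead drawn from a reference distribution $F^{\rm ref}(p)$.

Let $\tau\le T$ be a stopping time of the sequence of contracts, and let $\mathcal H$ be an event determined by $p^1,\dots,p^\tau$. The chain rule for relative entropy and Pinsker's inequality give
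$$\mathbb P(\mathcal H)\le\mathbb P_0(\mathcal H)+\Big(\tfrac12\,\mathbb E_0\sum_{t<\tau}\mathrm{KL}\big(F^{\rm ref}(p^t)\,\|\,F_{a(p^t)}\big)\Big)^{1/2}.\tag{6}$$
Also, if $F'\ge F/2>0$ coordinatewise, then $\mathrm{KL}\le\chi^2$ gives
$$\mathrm{KL}(F\|F')\le2\sum_\omega(F_\omega-F'_\omega)^2/F_\omega.\tag{7}$$

Bollini et al. (2026) assume that each existing action is a best response to some contract. Deleting the other actions from a technology does not change the interaction, so our lower bounds also hold under that convention.

*Proof of Theorem 7.1.*

*Parameters.* Let $m:=\lceil\log_2T\rceil$. Let $G=2^k$ be the largest power of two with $1+G(2m+1)\le K$. Then $1\le k\le m$ and $G=\Theta(K/m)$. For a small absolute constant $\theta\in(0,1)$, set
$$\Delta:=\Big(\frac{\theta G}{T}\Big)^{3/7},\qquad\epsilon:=\frac{\Delta^{5/3}}m,\qquad\eta:=\frac\Delta{8m},\qquad L:=\frac{\epsilon}{4\Delta}=\frac{\Delta^{2/3}}{4m}.$$
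Since $G\le T^{1/15}$, we have $G^6\Delta\le1$ and $\Delta\le T^{-2/5}$. For large $T$, it follows that
$$\Delta\le1/8,\qquad4G\epsilon\le\eta/2,\qquad L\ge2\Delta.\tag{8}$$

*Outcomes.* There are two outcomes $\omega_0,\omega_1$ and $k+m$ ordered pairs of *rare* outcomes. Outcome $\omega_1$ has reward $1$, and all others have reward $0$. The distribution $F_0$ puts mass $1/2$ on $\omega_1$, mass $\eta$ on each rare outcome, and the rest, which is at least $1/4$, on $\omega_0$.

To each rare pair, associate the vector equal to $+1$ on its first outcome, $-1$ on its second, and $0$ elsewhere. Call these vectors $X_1,\dots,X_k,Y_1,\dots,Y_m$. Let $W$ be the corresponding vector for $(\omega_1,\omega_0)$.

For $g\in\{\pm1\}^k$, put $X^g:=\sum_jg_jX_j$. For a contract $p$, write
$$w:=\langle p,W\rangle,\qquad y_i:=\langle p,Y_i\rangle,\qquad\psi_g:=\sum_{j=1}^k\big(1-g_j\langle p,X_j\rangle\big).$$
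All terms of $\psi_g$ are nonnegative. So $\psi_g<1$ forces $g_j\langle p,X_j\rangle>0$ for every $j$, and this holds for at most one $g$.

*Candidates.* For $g\in\{\pm1\}^k$, $i\in[m]$ and $\varsigma\in\{\pm1\}$, define the following actions.

| Action | Distribution | Cost | Agent's utility minus that of $a_0$ |
|---|---|---|---|
| $a_0$ | $F_0$ | $0$ | $0$ |
| $b_{g,i,\varsigma}$ | $F_0+4\epsilon X^g-\epsilon\varsigma Y_i$ | $(4k-2)\epsilon+\xi$ | $\epsilon(2-\varsigma y_i-4\psi_g)-\xi$ |
| $a_g$ | $F_0+\Delta W+4G\epsilon X^g$ | $(4Gk-\frac32)\epsilon+\xi$ | $\Delta w+\epsilon(\frac32-4G\psi_g)-\xi$ |

Each action other than $a_0$ has its own perturbation $\xi\in[0,\epsilon/4]$. By (8), all costs lie in $[0,1]$, and all distributions are at least $F_0/2$ coordinatewise. The distributions are pairwise distinct.

If two different pairs of actions share a hyperplane, their cost differences must be proportional, with a nonzero factor fixed by the distributions. Some action other than $a_0$ belongs to exactly one of the two pairs, so this is a nontrivial linear condition on the perturbations. We fix perturbations that violate all these finitely many conditions. The candidates are then in general position.

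*Technologies.* For $g\in\{\pm1\}^k$ and $\sigma\in\{\pm1\}^m$, let
$$A^\star_{g,\sigma}:=\{a_0,a_g\}\cup\{b_{g,i,\sigma_i}:i\in[m]\}.$$
Consider the contract that pays $1$ on one outcome of each rare pair, chosen so that $\psi_g=0$ and $y=\sigma$, and pays nothing elsewhere. Relative to $a_0$, the action $a_g$ gives the agent at least $5\epsilon/4$, while the other existing actions give at most $\epsilon$. The expected payment is $(k+m)\eta+4G\epsilon k\le\Delta/2$. Hence $\mathrm{OPT}\ge1/2+\Delta/2$.

The other existing actions have expected reward $1/2$. Moreover, every contract has expected payment at least $p_{\omega_1}/2\ge w/2$. Therefore:

- a round in which $a_g$ is not played has regret at least $\Delta/2$;
- a round with $w\ge L$ has regret at least $w/2-\Delta/2\ge w/4\ge\Delta/2$.

*Responses.* Under $A^\star_{g,\sigma}$, the table gives three facts.

1. If some $b_{g,i,\sigma_i}$ is played, comparison with $a_0$ gives $\psi_g\le3/4$.
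2. If $a_g$ is played and $\psi_g\ge1$, comparison with $a_0$ gives $\Delta w\ge\epsilon(4G-3/2)$, so $w\ge GL$.
3. If $a_g$ is played and $w<L$, comparison with $b_{g,i,\sigma_i}$ gives $\sigma_iy_i\ge1/4-\Delta w/\epsilon>0$ for every $i$.

Fix $p$, draw $(g,\sigma)$ uniformly, and put $\phi(p):=w\cdot\mathbb 1\{w\ge L\}$. By fact 1, a $b$-action is played with probability at most $1/G$. By facts 2 and 3, the action $a_g$ is played with probability at most $2^{-m}/G$ if $w<L$, and at most $1/G$ if $L\le w<GL$. In all cases,
$$\Pr_{g,\sigma}[a_g\text{ is played at }p]\le\frac{2^{-m}}G+\frac{\phi(p)}{GL}.\tag{9}$$

*Information.* Use $F^{\rm ref}\equiv F_0$. By (7),
$$\mathrm{KL}(F_0\|F_{b_{g,i,\varsigma}})=\mathcal O(m\epsilon^2/\eta)=\mathcal O(\Delta^{7/3}),$$
$$\mathrm{KL}(F_0\|F_{a_g})=\mathcal O(\Delta^2+G^2\Delta^{7/3})=\mathcal O(\Delta^2),$$
where the last step uses $G^6\Delta\le1$.

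Let $B:=T\Delta/(4m)$. Let $\tau$ be the first round at which $\sum_{t\le\tau}\phi(p^t)\ge B$, or $T$ if there is none. Then $\sum_{t<\tau}\phi(p^t)<B$. Neither $\mathbb P_0$ nor $\tau$ depends on $(g,\sigma)$. So the average over $(g,\sigma)$ of the expected sum in (6) is
$$\mathcal O\Big(\frac{T\Delta^{7/3}}G+\frac{\Delta^2T2^{-m}}G+\frac{\Delta^2B}{GL}\Big)=\mathcal O(\theta+\Delta^2).$$
For small $\theta$ and large $T$, this is at most $1/8$.

*Regret.* Let $\mathcal H_{g,\sigma}$ be the event that some contract among $p^1,\dots,p^\tau$ has $w<L$ and induces $a_g$ under $A^\star_{g,\sigma}$. By (9), the average of $\mathbb P_0(\mathcal H_{g,\sigma})$ is at most $T2^{-m}/G\le1/2$. By (6) and Jensen's inequality, there is a technology $A^\star_{g,\sigma}$ under which $\mathcal H_{g,\sigma}$ has probability at most $3/4$.

Outside this event, there are two cases. If $\sum_{t\le\tau}\phi(p^t)\ge B$, then $\mathcal R_T\ge B/4$. Otherwise $\tau=T$, and every round either has $w\ge L$ or fails to induce $a_g$, so $\mathcal R_T\ge T\Delta/2\ge B/4$. Hence
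$$R_T\ge\frac B{16}=\frac{(\theta G)^{3/7}T^{4/7}}{64m}=\Omega\big(K^{3/7}T^{4/7}\log^{-10/7}T\big).\qquad∎$$

## E. Proofs and Algorithms Omitted from Section 8

### E.1. Upper Bound

---
**Algorithm 4** `GuessAndCut`

Set $\gamma:=\min\{1,\sqrt{K\Lambda}\,T^{-1/4}\}$ and $Q_a:=\mathcal P$ for every $a\in A$. In each epoch:

1. Let $(a,\bar p)$ maximize $u^P(\bar p,a)$ over $a\in A$ and $\bar p\in Q_a$, with value $V$. Set $p:=\bar p+\gamma(r-\bar p)$.
2. For $s=1,\frac12,\frac14,\dots$, set $\widehat b:=\texttt{Query}(p,s)$, until $\gamma\big(V-u^P(\bar p,\widehat b)\big)>6s$.
3. Let $M:=\{e\in A:D(\widehat b,e)\le s,\ u^A(p,e)\ge u^A(p,a)\}$.
4. If $M=\varnothing$, set $Q_a:=\varnothing$. Otherwise, choose $e\in M$ minimizing $u^A(p,e)$, and add to $Q_a$ the constraint $u^A(\cdot,a)\ge u^A(\cdot,e)-4s$.
---

If all the polytopes become empty, the algorithm plays arbitrarily. This does not happen when the queries are accurate.

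*Proof of Theorem 8.1.* The bound is trivial if $\gamma=1$, so assume $\gamma<1$. We work on the event of Lemma 4.1. Within an epoch, let $b:=a(p)$.

*The cuts are valid.* Suppose that $a\in A^\star$. Then $b\in M$, so $u^A(p,b)\ge u^A(p,e)$ and $D(b,e)\le2s$. If $a$ is a best response at $x\in\mathcal P$, then (2) gives
$$u^A(x,a)\ge u^A(x,b)=u^A(p,b)+\langle x-p,F_b\rangle\ge u^A(x,e)-4s.$$
Thus $Q_a$ always contains every contract at which $a$ is a best response. Consequently, $V\ge\mathrm{OPT}$ in every epoch.

*There are few epochs.* When a constraint is added, (1), (2) and the stopping rule give
$$u^A(\bar p,e)-u^A(\bar p,a)=u^A(p,e)-u^A(p,a)+\gamma\big(V-u^P(\bar p,e)\big)>6s-2s=4s.$$
So $\bar p$, which belonged to $Q_a$, violates the new constraint. The triple $(a,e,s)$ has therefore not been used before. A completed query has $s\ge T^{-1/2}$, which leaves $\mathcal O(\Lambda)$ values of $s$. The case $M=\varnothing$ occurs at most $K$ times. Hence there are $J=\mathcal O(K^2\Lambda)$ epochs.

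*Regret.* During the query of accuracy $s$, we have $V-u^P(\bar p,b)\le16s/\gamma$. This is trivial for $s=1$. Otherwise, the previous query did not stop the loop, so the left-hand side is at most $12s/\gamma+4s$. Each round of the query therefore has regret at most $\gamma+16s/\gamma$.

If the $j$-th round of an epoch belongs to this query, then $j\le3\Lambda/s^2$, that is, $s\le\sqrt{3\Lambda/j}$. An epoch of $N$ rounds thus costs $\gamma N+\mathcal O(\sqrt{\Lambda N}/\gamma)$. By Cauchy–Schwarz,
$$\mathcal R_T\le\gamma T+\mathcal O\big(\sqrt{\Lambda JT}/\gamma\big)=\mathcal O\big(\sqrt{K\Lambda}\,T^{3/4}\big).$$
Each epoch solves $K$ linear programs and adds at most one constraint, so the algorithm is efficient. ∎

### E.2. Lower Bound

*Proof of Theorem 8.2.* Set
$$m:=\lceil\log_2(2T)\rceil,\qquad\Delta:=\tfrac1{16}(mT)^{-1/4},\qquad\epsilon:=16\Delta^2.$$
For large $T$, we have $\Delta\le1/32$ and $\epsilon\le\min\{\Delta/2,1/(16m)\}$.

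*Outcomes.* There are outcomes $\omega_0,\omega_1$ and $m$ ordered pairs of further outcomes. Define $Y_i$, $y_i$ and $w$ as in Appendix D. Outcome $\omega_0$ has reward $0$, and all others have reward $1$. Let $\pi$ be the average payment over the $2m$ paired outcomes.

*A reference agent.* Consider the following three actions, with distributions $F^j$ and costs $c^j$.

| $j$ | Mass on $\omega_0$ | Mass on $\omega_1$ | Mass spread evenly over paired outcomes | $c^j$ |
|---|---|---|---|---|
| $0$ | $1/2$ | $1/4$ | $1/4$ | $0$ |
| $1$ | $1/4$ | $1/4$ | $1/2$ | $1/8$ |
| $2$ | $1/4-\Delta$ | $1/4+\Delta$ | $1/2$ | $1/8+\epsilon/2$ |

The welfare $\langle r,F^j\rangle-c^j$ increases strictly with $j$. Ties in the agent's utility therefore go to the largest index. Let $j(p)$ be the resulting response. Against this agent, the principal earns at most $1/2$:

- If $j(p)=0$, the expected reward is $1/2$.
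- If $j(p)=1$, comparison with action $0$ gives $\pi\ge1/2$. The expected reward is $3/4$, and the expected payment is at least $1/4$.
- If $j(p)=2$, comparison with actions $1$ and $0$ gives $w\ge8\Delta$ and $\pi/4+\Delta w\ge1/8$. The expected reward is $3/4+\Delta$. The expected payment is at least $\pi/2+w/4\ge1/4+(1/4-2\Delta)w\ge1/4+\Delta$.

*Candidates and technologies.* For $j\in\{0,1,2\}$, $i\in[m]$ and $\varsigma\in\{\pm1\}$, let $b_{j,i,\varsigma}$ have distribution $F^j-\epsilon\varsigma Y_i$ and cost $c^j$. One further candidate $a^\dagger$ has distribution $F^2$ and cost $1/8+3\epsilon/4$. Thus $K=6m+1$ and $d=2m+2$. For $\sigma\in\{\pm1\}^m$, let
$$A^\star_\sigma:=\{a^\dagger\}\cup\{b_{j,i,\sigma_i}:j\in\{0,1,2\},\ i\in[m]\}.$$

Consider the contract that pays $1$ on one outcome of each pair, chosen so that $y=\sigma$, and pays nothing elsewhere. The action $a^\dagger$ gives the agent $1/8-3\epsilon/4$, and all other existing actions give at most $1/8-\epsilon$. Hence $\mathrm{OPT}\ge1/2+\Delta$.

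*Contracts that miss the pattern.* Say that $p$ *matches* $\sigma$ if $\sigma_iy_i>0$ for all $i$. If $p$ does not match, some $b_{2,i,\sigma_i}$ is strictly better for the agent than $a^\dagger$.

The agent's utility from $b_{j,i,\sigma_i}$ is $\langle p,F^j\rangle-c^j-\epsilon\sigma_iy_i$, and the welfare of this action depends only on $j$. The response to a non-matching contract is therefore $b_{j(p),i,\sigma_i}$ for some $i$. The principal then earns at most $1/2+\epsilon$, so the round has regret at least $\Delta/2$. By (7),
$$\mathrm{KL}\big(F^{j(p)}\,\|\,F_{a(p)}\big)\le32m\epsilon^2=\frac1{8T}.$$

*Regret.* Use $F^{\rm ref}(p):=F^{j(p)}$. Each contract matches at most one pattern. So some $\sigma$ is matched within $T$ rounds with $\mathbb P_0$-probability at most $T2^{-m}\le1/2$.

Apply (6) with $\tau$ equal to the first round that matches $\sigma$, or $T$ if there is none. Under $A^\star_\sigma$, a match occurs with probability at most $1/2+1/4$. Consequently,
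$$R_T\ge\frac{T\Delta}{8}=\Omega\big(T^{3/4}\log^{-1/4}T\big).\qquad∎$$
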